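\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ud}{\mathrm d}
\allowdisplaybreaks

\begin{document}

\title{\Large\bf Minimax-Optimal Regret for Generalized Linear Bandits\\ with I.I.D. Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Wang and Zhou proved an $\Omega(\sqrt{dT\log T})$ regret lower bound for linear contextual bandits, using action sets that an adversary tailors to the unknown parameter. We determine how much of the logarithm can be removed when the action sets are i.i.d. Let the mean reward be a known function of the linear score with slopes in $[1/\kappa,1]$, and let the rewards of the unplayed actions be revealed with probability $\eta$. For two actions, $d\ge10$ and $T\ge d^3$, we
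(1) prove a regret lower bound of order $\sqrt{dT\log(e\min\{\kappa,1/\eta,T\})}$, and
(2) give algorithms that match it up to a universal constant.
In particular, for linear rewards truncated at zero, the whole $\sqrt{\log T}$ factor is necessary without any adversary. The same instances show that the $\sqrt{dT\log T}$ bound of Beygelzimer et al.\ for VC classes is optimal, already for halfspaces. Bandit feedback can thus cost an unbounded factor over full feedback with only two actions. The lower bound hides the good actions in a thin slab on a sphere, and uses capped likelihood ratios to show that adaptivity does not help to find the slab.
\end{abstract}

\section{Introduction}

In a contextual bandit problem, a decision maker repeatedly picks one of several actions, each described by a feature vector, and sees a noisy reward for that action. With a fixed number of actions and no features, the optimal regret over $T$ periods is of order $\sqrt T$ \cite{AB09}. Li, Wang and Zhou \cite{LWZ19} discovered that features change this rate. With two actions and rewards linear in a two-dimensional parameter, the regret is already $\Omega(\sqrt{T\log T})$. They attribute the logarithm to the variation of the actions over time.

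Their hard action sets vary in a very particular way. The vectors grow geometrically and follow the unknown parameter down a Cantor set. Features drawn from a stable population do neither, so one may hope that the rate improves to $\sqrt T$ when the action sets are i.i.d.

In this paper we find out how far this improvement goes. It holds for exactly linear rewards. It is lost completely if the mean rewards are truncated at zero, although the optimal policy is then still the same linear one. We obtain the rate, up to universal constants, for the whole range between these two models (see Table~\ref{tab:results}).

\subsection{Problem formulation and minimax regret}

For $\kappa\in[1,\infty]$, a \emph{$\kappa$-link} is a function $\sigma:[-1,1]\to\R$ with $\sigma(0)=0$ and
\begin{equation}\label{eq:link}
(z-z')/\kappa\le\sigma(z)-\sigma(z')\le z-z'\qquad\text{for all } z\ge z'.
\end{equation}
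Our main example is $\sigma_\kappa(z)=\max\{z,z/\kappa\}$. The link $\sigma_1$ gives the linear model of \cite{LWZ19}, and $\sigma_\infty(z)=\max\{z,0\}$ is the ReLU.

An instance consists of a vector $\theta\in\R^d$ with $\|\theta\|_2\le1$ and a distribution $\mathcal D$ on lists of $n\ge2$ vectors in the unit ball. Repeated vectors are allowed. The action sets $\mathcal A_t=(x_{1t},\dots,x_{nt})$, $t=1,\dots,T$, are drawn independently from $\mathcal D$. The reward of action $i$ in period $t$ is
\[
r_{it}=f(x_{it})+\epsilon_{it},\qquad f(x)=\sigma(x^\top\theta),
\]
where the $\epsilon_{it}$ are independent standard Gaussians. A policy, possibly randomized, sees $\mathcal A_t$, chooses $i_t$ and observes $r_{i_t,t}$. Then, independently with probability $\eta$, the period is \emph{revealed} and the policy observes all $n$ rewards. Bandit feedback is the case $\eta=0$, and full feedback is the case $\eta=1$.

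The policy knows $\sigma$, $\eta$ and $T$. Its regret and the minimax regret are
\[
R^T=\sum_{t=1}^T\Big(\max_i f(x_{it})-f(x_{i_t,t})\Big),\qquad
\mathfrak R(T;n,d,\kappa,\eta)=\sup_{\kappa\text{-links }\sigma}\ \inf_{\text{policies}}\ \sup_{\theta,\mathcal D}\ \E[R^T].
\]

\paragraph{Asymptotic notations.} The symbols $\lesssim$, $\gtrsim$, $\asymp$, $O$, $\Omega$ and $\Theta$ hide universal constants only. We write $z_+=\max\{z,0\}$, and use the conventions $1/0=\infty$ and $1/\infty=0$.

\subsection{Related works}

For linear rewards and obliviously chosen action sets, Li, Wang and Zhou \cite{LWZ19} identified the rate $\sqrt{dT\log n\log T}$ up to iterated logarithms.\footnote{Their construction joins $d/\log_2n$ blocks, each with a parameter of constant norm. It must be rescaled to satisfy $\|\theta\|_2\le1$, which is possible when $T\ge d^{2+\epsilon}$. We quote their bound only in this range, and for $n\le2^{d/2}$.} In their two-action instances one action has a known mean, so their lower bound also holds under full feedback. Adaptively chosen action sets are treated by Jin \cite{Jin26}. For a fixed action set, regret $O(d\sqrt T)$ is attainable with no logarithm \cite{AE26}.

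Generalized linear bandits were introduced by Filippi et al.\ \cite{FCGS10}. Li, Lu and Zhou \cite{LLZ17} studied them with i.i.d.\ action sets and obtained bounds that grow polynomially with $\kappa$. The reductions to regression of Foster and Rakhlin \cite{FR20} and of Simchi-Levi and Xu \cite{SX22}, applied to a net of the parameter ball, give $O(\sqrt{ndT\log T})$ for every $\kappa$.

Without a reward model, Beygelzimer et al.\ \cite{BLLRS11} obtained regret $O(\sqrt{dT\log T})$ for two actions, i.i.d.\ data and any policy class of VC dimension $d$. The rate under full feedback is $\sqrt{dT}$, so bandit feedback is free here up to a logarithm \cite[Sec.~4.3]{BC12}. The lower bound of Agarwal et al.\ \cite{ADKLS12} for finite classes does not decide whether this logarithm is needed, because for two actions their class has VC dimension equal to the logarithm of its size. We know of no earlier lower bound that grows faster than $\sqrt T$ for two actions, i.i.d.\ data and a fixed VC dimension.

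Instances with one safe action and rarely rewarded risky actions are standard in bandit lower bounds; see, for example, \cite{FRSX21}. Families of small overlapping sets are known to produce extra logarithms in classification with bounded noise \cite{MN06} and in the theory of $\varepsilon$-nets \cite{PT13}. Our construction is in the spirit of these results, which do not involve adaptive sampling.

\subsection{Our results}

Throughout the paper, let
\[
\Lambda=\min\{\kappa,\ 1/\eta,\ T\}.
\]

\begin{theorem}[Upper bound]\label{thm:upper}
For all values of the parameters,
\[
\mathfrak R(T;n,d,\kappa,\eta)\lesssim\sqrt{ndT\ln(e\min\{\kappa,T\})}
\qquad\text{and}\qquad
\mathfrak R(T;2,d,\kappa,\eta)\lesssim\sqrt{dT\ln(e\Lambda)}.
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
If $d\ge10$ and $T\ge d^3$, then
\[
\mathfrak R(T;n,d,\kappa,\eta)\gtrsim\sqrt{\min\{n,\Lambda^{1/21}\}\cdot dT\ln(e\Lambda)}.
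\]
The bound holds for the link $\sigma_\kappa$, even if the policy is given $\mathcal D$ and all of $\mathcal A_1,\dots,\mathcal A_T$ in advance.
\end{theorem}

Theorem~\ref{thm:lower} is our main result. For two actions the theorems match for every $\kappa$ and $\eta$. For the ReLU link with bandit feedback they give the rate $\Theta(\sqrt{ndT\log T})$ for all $n\le T^{1/21}$.

We also settle the corresponding question without a reward model. In the \emph{policy problem}, the triples $(y_t,b_{1t},b_{2t})$ are i.i.d., where $y_t$ is a context and $b_{1t},b_{2t}\in[0,1]$ are the rewards of two actions. Feedback is as above. Regret is measured against the largest expected total reward of a rule in a given class $\Pi$ of maps from contexts to actions.

\begin{corollary}\label{cor:halfspace}
Let $\Pi$ be the class of homogeneous halfspaces in $\R^d$, with $d\ge10$ and $T\ge d^3$. The minimax regret of the policy problem is $\Theta\big(\sqrt{dT\ln(e\min\{1/\eta,T\})}\big)$.
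\end{corollary}

\begin{table}[t]
\centering
\caption{Minimax regret for two actions and i.i.d.\ data, when $d\ge10$ and $T\ge d^3$.}\label{tab:results}
\medskip
\begin{tabular}{l|c|c|c}
\hline
& \multicolumn{2}{c|}{Previous bounds} & \\
Model & Upper & Lower & Our result\\ \hline
ReLU link, $\eta=0$ & $\sqrt{dT\log T}$ \cite{FR20,SX22} & $\sqrt{dT}$ & $\Theta(\sqrt{dT\log T})$\\
Halfspace policies, $\eta=0$ & $\sqrt{dT\log T}$ \cite{BLLRS11} & $\sqrt{dT}$ & $\Theta(\sqrt{dT\log T})$\\
General $\kappa$ and $\eta$ & $\sqrt{dT\log T}$ \cite{FR20,SX22} & $\sqrt{dT}$ & $\Theta(\sqrt{dT\log(e\Lambda)})$\\ \hline
\end{tabular}
\end{table}

Our logarithm therefore has a different cause from the one in \cite{LWZ19}. Theirs survives full feedback and vanishes for i.i.d.\ action sets. Ours survives i.i.d.\ action sets and vanishes under full feedback.

\begin{remark}
We have not optimized the constants $10$ and $21$. We do not determine the rate for $d<10$, or for unbounded $n$ beyond $\Lambda^{1/21}$.
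\end{remark}

\subsection{Techniques and insights}

The upper bounds refine known algorithms. We replace the union bound over epochs in \cite{SX22} by a linear recursion that holds in expectation. We replace global covering numbers by local ones, which depend on $\kappa$ or $1/\eta$ and not on $T$.

The intuition for the lower bound is as follows. A safe action pays $\Delta/2$. A risky action pays about $\Delta$ if its feature lies in an unknown set of probability $\delta$, and pays nothing otherwise. Always playing safe costs about $T\delta\Delta$. A blind risky pull costs about $\Delta$ and yields about $\delta\Delta^2$ nats of information. If $h$ nats have to be collected at this rate, then balancing the two costs gives regret $\sqrt{Th}$.

If the candidate sets are disjoint, they can be discarded one by one, and $h$ is a constant. To force $h\asymp\log(1/\delta)$ we use overlapping sets, namely thin slabs around the great spheres of $S^3$. The difficulty is that the policy explores only a $\delta$ fraction of the actions it is offered, and it chooses that fraction adaptively. We cap the likelihood ratio of each slab at a small power of $1/\delta$. We then show that the capped weight of the slabs through a given point stays $O(\delta)$, for nearly all points. Hence no rule for choosing points is much better than blind sampling.

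\section{Upper bounds}

Both of our algorithms work in epochs. Epoch $k\ge1$ consists of the periods $2^{k-1}\le t<2^k$ and has length $\tau_k=2^{k-1}$. The last epoch is cut off at $T$. Put
\[
\bar\kappa=\min\{\kappa,T\},\qquad\Gamma=d\ln(e\bar\kappa).
\]

\subsection{The algorithm}

The first algorithm is that of Simchi-Levi and Xu \cite{SX22}, with a normalized form of the sampling rule of Abe and Long \cite{AL99}. It ignores revealed rewards. It starts from $\hat f_1=0$ and, with $\gamma_k=\sqrt{n\tau_k/\Gamma}$, does the following in epoch $k$.
\begin{enumerate}
\item Given an action set $(x_1,\dots,x_n)$, compute $\hat\Delta_k(i)=\max_j\hat f_k(x_j)-\hat f_k(x_i)$. Play $i$ with probability $p_k(i)=1/(\nu+\gamma_k\hat\Delta_k(i))$, where $\nu\in[1,n]$ makes these numbers sum to one.
\item At the end of the epoch, let $\hat f_{k+1}$ be a least-squares fit to the data of this epoch, among the functions $x\mapsto\sigma(x^\top w)$ with $\|w\|_2\le1$.
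\end{enumerate}
The sampling rule satisfies
\begin{equation}\label{eq:igw}
\sum_ip_k(i)\hat\Delta_k(i)\le n/\gamma_k,\qquad 1/p_k(i)\le n+\gamma_k\hat\Delta_k(i).
\end{equation}

\subsection{Tight regret analysis}

Let $\E_{\mathcal A}$ denote expectation over a fresh action set. The regression error of epoch $k$ is the random variable
\[
e_k=\E_{\mathcal A}\sum_ip_k(i)\big(\hat f_{k+1}(x_i)-f(x_i)\big)^2.
\]

\subsubsection{Removing the union bound over epochs}

\begin{lemma}\label{lem:recursion}
If $\E e_k\lesssim\Gamma/\tau_k$ for every completed epoch $k$, then $\E[R^T]\lesssim\sqrt{n\Gamma T}$.
\end{lemma}

\begin{proof}
Let $\pi$ be a rule that maps action sets to distributions on actions. Let $R(\pi)$ be its expected one-period regret, and let $\hat R_k(\pi)$ be the same quantity with $\hat f_k$ in place of $f$. Define
\[
D_k(\pi)=\E_{\mathcal A}\sum_i\pi(i)\,|\hat f_k(x_i)-f(x_i)|,\qquad a_k=\sup_\pi\big\{D_k(\pi)-R(\pi)/4\big\}.
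\]
Let $\pi^*$ and $\hat\pi$ be greedy for $f$ and $\hat f_k$, respectively. For every $\pi$,
\begin{align}
\hat R_k(\pi)&\le R(\pi)-R(\hat\pi)+D_k(\pi)+D_k(\hat\pi)\le\tfrac54R(\pi)+2a_k,\label{eq:rhat}\\
R(p_k)&\le\hat R_k(p_k)+D_k(\pi^*)+D_k(p_k)\le n/\gamma_k+2a_k+\tfrac14R(p_k).\label{eq:rp}
\end{align}
By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:igw},
\[
D_{k+1}(\pi)\le\sqrt{e_k\big(n+\gamma_k\hat R_k(\pi)\big)}\le\frac{\hat R_k(\pi)}{16}+\frac n{16\gamma_k}+4\gamma_ke_k.
\]
Together with Eq.~\eqref{eq:rhat}, this gives $a_{k+1}\le a_k/8+n/(16\gamma_k)+4\gamma_ke_k$. The recursion is linear, so we may take expectations. Since $a_1\le1$, induction gives $\E a_k\lesssim\sqrt{n\Gamma/\tau_k}$. By Eq.~\eqref{eq:rp}, the expected regret of epoch $k$ is $O(\sqrt{n\Gamma\tau_k})$. These bounds form a geometric series.
\end{proof}

\subsubsection{Replacing $\log T$ by $\log\kappa$}

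The next lemma uses the offset symmetrization of Liang, Rakhlin and Sridharan \cite{LRS15}.

\begin{lemma}\label{lem:ls}
For every completed epoch $k$, $\E e_k\lesssim\Gamma/\tau_k$.
\end{lemma}

\begin{proof}
Condition on the earlier epochs and write $\tau=\tau_k$. The played vectors $X_1,\dots,X_\tau$ are i.i.d.\ from some distribution $P$. Let $\mathcal G$ consist of the functions $g_w(x)=\sigma(x^\top w)-f(x)$ with $\|w\|_2\le1$. These are bounded by $2$. Put $\|g\|^2=\sum_tg(X_t)^2$ and $\|w\|_X^2=\sum_t(X_t^\top w)^2$.

For now, fix $X_1,\dots,X_\tau$. By Eq.~\eqref{eq:link},
\[
\|w-w'\|_X/\kappa\le\|g_w-g_{w'}\|\le\|w-w'\|_X.
\]
If $\|g_w\|\le\rho$ and $\rho\ge1$, then $\|w-\theta\|_X\le\min\{\kappa\rho,2\sqrt T\}\le2\bar\kappa\rho$. By comparing volumes, the set $\{g\in\mathcal G:\|g\|\le\rho\}$ has an $\varepsilon$-cover of size at most $(1+4\bar\kappa\rho/\varepsilon)^d$.

Let $(H_g)$ be any process with $H_0=0$ whose increments are sub-Gaussian with variance proxy $O(\|g-g'\|^2)$. Put $\rho_j=2^j\sqrt\Gamma$ and $Y_j=\sup_{\|g\|\le\rho_j}|H_g|$. Lemma~\ref{lem:dudley} gives $\E Y_j^3\lesssim\rho_j^3\Gamma^{3/2}$. Since $(y-a)_+\le y^3/a^2$ for $y\ge0$ and $a>0$,
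\begin{equation}\label{eq:offset}
\E\sup_g\big(H_g-\|g\|^2\big)\le\E Y_0+\sum_{j\ge1}\E\big(Y_j-\rho_j^2/4\big)_+\lesssim\Gamma+\sum_{j\ge1}\frac{\Gamma^{3/2}}{\rho_j}\lesssim\Gamma.
\end{equation}

Let $\hat g=\hat f_{k+1}-f$, and let $\epsilon_t$ be the noise in the reward of $X_t$. The least-squares property gives $\|\hat g\|^2\le2\sum_t\epsilon_t\hat g(X_t)$, and so $\|\hat g\|^2\le4\sum_t\epsilon_t\hat g(X_t)-\|\hat g\|^2$. Hence $\E\|\hat g\|^2\lesssim\Gamma$ by Eq.~\eqref{eq:offset}.

It remains to pass from the sample to $P$. With an independent copy $(X_t')$ of the sample and independent uniform signs $\xi_t$,
\begin{align*}
\E\sup_g\Big(\tau\!\int\! g^2\ud P-2\|g\|^2\Big)
&\le\E\sup_g\sum_t\Big(\tfrac32\big(g(X_t')^2-g(X_t)^2\big)-\tfrac12\big(g(X_t')^2+g(X_t)^2\big)\Big)\\
&\le\E\sup_g\Big(3\sum_t\xi_tg(X_t)^2-\|g\|^2\Big).
\end{align*}
Since $|g^2-g'^2|\le4|g-g'|$, Eq.~\eqref{eq:offset} bounds the last expression by $O(\Gamma)$. Therefore $\tau\,\E e_k\le2\E\|\hat g\|^2+O(\Gamma)\lesssim\Gamma$.
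\end{proof}

\subsubsection{Replacing $\log T$ by $\log(1/\eta)$}

The second algorithm follows \cite{BLLRS11} in running Exp4 on a cover of the policy class. The revealed rewards allow a much coarser cover.

\begin{lemma}\label{lem:reveal}
Let $\lambda=\min\{1/\eta,T\}$. In the policy problem for a class $\Pi$ of VC dimension at most $d$, expected regret $O(\sqrt{dT\ln(e\lambda)})$ is attainable.
\end{lemma}

\begin{proof}
We describe epoch $k+1$ and show that its expected regret is $O(\sqrt{d\tau\ln(e\lambda)})$, where $\tau=\tau_k$. If $\tau<2d$, any actions will do. Otherwise let $s=\min\{\tau/2,\lceil d/\eta^4\rceil\}$, so that $d\le s\le2d\lambda^4$.

Divide $\Pi$ into cells according to the actions taken on the first $s$ contexts of epoch $k$. From each cell keep a rule with the largest total reward on the revealed periods in the second half of epoch $k$. Run Exp4 on the kept rules. There are at most $(es/d)^d$ of them by Lemma~\ref{lem:vc}(a). By Lemma~\ref{lem:exp4}, the regret against each of them is $O(\sqrt{d\tau\ln(e\lambda)})$.

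Fix $\pi^*\in\Pi$, let $\mathcal C$ be its cell, and let $\hat\pi$ be the rule kept from $\mathcal C$. Let $\ell$ be the mean reward of $\pi^*$ minus that of $\hat\pi$. It remains to show that $\E\ell\lesssim\sqrt{d/\tau}$. Let $q=\sup_{\pi\in\mathcal C}\Pr_y[\pi(y)\ne\pi^*(y)]$. Lemma~\ref{lem:vc}(c) gives $\E q\lesssim\sqrt{d/s}$. Since $\ell\le q$, we are done if $s=\tau/2$.

Otherwise $\E q\lesssim\eta^2$ and $\tau\ge2d/\eta^4$. Let $M$ be the number of revealed periods in the second half of epoch $k$. Chebyshev's inequality gives $\Pr[M<\eta\tau/4]\le8/(\eta\tau)\le8\tau^{-3/4}$. So we may condition on a value $M\ge\eta\tau/4\ge d/(2\eta^3)$. The $M$ revealed triples are i.i.d.\ and independent of $\mathcal C$.

Let $\hat q$ be the largest fraction of these triples on which a member of $\mathcal C$ disagrees with $\pi^*$. By Lemma~\ref{lem:vc}(c), $\E\hat q\lesssim\eta^2+\sqrt{d/M}\lesssim\eta^{3/2}$. We now symmetrize the reward differences between members of $\mathcal C$ and $\pi^*$, and apply Lemmas~\ref{lem:dudley} and \ref{lem:vc}(b). This gives
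\[
\E\ell\lesssim\sqrt{\frac dM}\ \E\int_0^{2\sqrt{\hat q}}\sqrt{\ln(2e/\varepsilon)}\,\ud\varepsilon
\lesssim\sqrt{\frac dM}\ \E\big[\hat q^{1/3}\big]
\lesssim\sqrt{\frac d{\eta\tau}}\cdot\sqrt\eta=\sqrt{\frac d\tau}.\qedhere
\]
\end{proof}

\subsubsection{Putting it together}

Lemmas~\ref{lem:recursion} and \ref{lem:ls} prove the first bound of Theorem~\ref{thm:upper}.

For the second bound, we turn an instance with $n=2$ into a policy problem by setting $y_t=x_{1t}-x_{2t}$ and $b_{it}=\one\{r_{it}>0\}$. Given $\mathcal A_t$, the mean of $b_{it}$ is $\Phi(f(x_{it}))$, where $\Phi$ is the standard Gaussian distribution function. The halfspace rule that plays action $1$ when $y^\top\theta\ge0$ is optimal in every period. Since $|f|\le1$,
\begin{equation}\label{eq:transfer}
\Phi'(1)\,\E[R^T]\ \le\ \text{expected regret in the policy problem}\ \le\ \Phi'(0)\,\E[R^T].
\end{equation}
Homogeneous halfspaces have VC dimension $d$, so Lemma~\ref{lem:reveal} gives $\E[R^T]\lesssim\sqrt{dT\ln(e\lambda)}$. As $\Lambda=\min\{\bar\kappa,\lambda\}$, the better of the two algorithms attains the second bound. \qed

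\section{Lower bounds}

We now prove Theorem~\ref{thm:lower}. Sec.~\ref{sec:slabs} collects the geometry of thin slabs, and Sec.~\ref{sec:search} shows that a slab is hard to find. Sec.~\ref{sec:ten} turns this into a regret bound for $d=10$, and Sec.~\ref{sec:general} extends the bound to general $d$.

\subsection{Thin slabs on the sphere}\label{sec:slabs}

Let $\mu$ be the uniform distribution on the unit sphere $S^3\subset\R^4$, and let $0<\delta\le1/4$. For $u,v,v'\in S^3$ define
\[
\phi(u,v)=\Big(1-\frac{(u^\top v)^2}{\delta^2}\Big)_+,\qquad
\omega(v,v')=\int\phi(u,v)\phi(u,v')\,\mu(\ud u).
\]
Call $v$ and $v'$ \emph{close} if the angle $\psi$ between them has $\sin\psi\le\delta^{1/3}$.

\begin{lemma}\label{lem:slabs}
For every $v\in S^3$:
\begin{enumerate}
\item[(a)] $\int\phi(u,v)\,\mu(\ud u)\le\delta$, and $\mu\{u:\phi(u,v)\ge3/4\}\ge\delta/2$;
\item[(b)] $\omega(v,v')\le\delta$ for all $v'$, and $\omega(v,v')^2\le\delta^{10/3}$ if $v'$ is not close to $v$;
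\item[(c)] $\int\omega(v,v')^2\,\one\{v'\text{ is close to }v\}\,\mu(\ud v')\le2\delta^{13/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The projection of $\mu$ onto any two-dimensional subspace is uniform on the unit disk. In particular $u^\top v$ has density $\frac2\pi\sqrt{1-z^2}$. Also $\int(1-z^2/\delta^2)_+\ud z=4\delta/3$, and $\phi(u,v)\ge3/4$ exactly when $|u^\top v|\le\delta/2$. This gives (a). The bound $\omega\le\delta$ follows because $\phi\le1$.

The pair $(u^\top v,u^\top v')$ has joint density at most $1/(\pi\sin\psi)$. Hence
\[
\omega(v,v')\le\frac{(4\delta/3)^2}{\pi\sin\psi}\le\frac{\delta^2}{\sin\psi},
\]
which completes (b). For $v'\sim\mu$, the angle $\psi$ has density $\frac2\pi\sin^2\psi$ on $[0,\pi]$. The angles with $\sin\psi\le\delta^{1/3}$ have total length at most $\pi\delta^{1/3}$. So the integral in (c) is at most $\delta^4\cdot\frac2\pi\cdot\pi\delta^{1/3}$.
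\end{proof}

Part (c) is the reason for working on $S^3$: there the density of the angle cancels the singularity of $1/\sin^2\psi$.

\subsection{Adaptive search for a slab}\label{sec:search}

Given an integer $N$, put
\begin{equation}\label{eq:params}
B=N\delta,\qquad\Delta^2=\frac{\ln(1/\delta)}{600\,N\delta^2}.
\end{equation}
Draw $u,v_1,\dots,v_N$ independently from $\mu$. A \emph{search procedure} sees $v_1,\dots,v_N$ but not $u$. It inspects at most $2B$ of these vectors, each at most once, in an adaptive and possibly randomized order. Inspecting $v$ returns
\begin{equation}\label{eq:obs}
\sigma_\kappa\Big(\Delta\Big(1-\frac{(u^\top v)^2}{\delta^2}\Big)\Big)
\end{equation}
plus independent standard Gaussian noise. Let $F$ be the sum of $\phi(u,v)$ over the inspected vectors $v$. A procedure that knew $u$ could make $F$ of order $B$.

\begin{lemma}\label{lem:search}
There is a universal $\delta_0>0$ with the following property. If $\delta\le\delta_0$, $N\ge\delta^{-7}$ and $\kappa\ge\delta^{-3}$, then every search procedure has $\Pr[F>B/100]\le1/4$.
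\end{lemma}

\begin{proof}
We take $\delta_0$ small enough for the numerical inequalities below. Until Step 5 we assume that $\kappa=\infty$, so that Eq.~\eqref{eq:obs} equals $\Delta\phi(u,v)$.

\medskip\noindent\underline{Step 1: capped likelihood ratios.}
We work in continuous time to avoid overshoots. Let $J=\lfloor2B\rfloor$. Under a reference measure $P_0$, let $(Y(s))_{0\le s\le J}$ be a standard Brownian motion, independent of the vectors and of the procedure's randomness. Answer the $j$th inspection with $Y(j)-Y(j-1)$. The filtration contains $v_1,\dots,v_N$ and the procedure's randomness from time $0$. Thus the $j$th inspected vector $V_j$ is determined at time $j-1$. Sums over $j$ below range over the inspections actually made.

For $s\in(j-1,j]$, put $a_u(s)=\Delta\phi(u,V_j)$, or $a_u(s)=0$ if there is no $j$th inspection. Define
\[
L_u(s)=\exp\Big(\int_0^sa_u\,\ud Y-\frac12\int_0^sa_u(s')^2\,\ud s'\Big).
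\]
Under the measure $P_u$ with density $L_u(J)$ relative to $P_0$, the process $Y$ has drift $a_u$. So the answers have their true distribution given $u$. We write $\Pr$ and $\E$ for the joint law in which $u\sim\mu$ and the rest follows $P_u$.

Let $K=\delta^{-1/12}$, and let $S_u$ be the first time at which $L_u=K$, with $S_u=\infty$ if there is none. The capped weight of the slabs through $v$ is
\[
Z_s(v)=\int L_u(s\wedge S_u)\,\phi(u,v)\,\mu(\ud u).
\]
By Lemma~\ref{lem:slabs}(a), $Z_0(v)\le\delta$ and $0\le Z_s(v)\le K\delta$.

\medskip\noindent\underline{Step 2: the capped weights stay small.}
We claim that for every $i\le N$,
\begin{equation}\label{eq:flat}
P_0\Big[\sup_{s\le J}Z_s(v_i)>2\delta\Big]\le2\delta^3.
\end{equation}
We have $\ud L_u=L_ua_u\,\ud Y$, and the stopped integrands are bounded. By the stochastic Fubini theorem, $Z(v_i)$ is a continuous $P_0$-martingale with
\[
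\ud Z_s(v_i)=\Big(\int\one\{s\le S_u\}\,L_u(s)\,a_u(s)\,\phi(u,v_i)\,\mu(\ud u)\Big)\,\ud Y(s).
\]
During the $j$th inspection, the coefficient lies between $0$ and $K\Delta\,\omega(v_i,V_j)$. The quadratic variation therefore satisfies
\begin{equation}\label{eq:qv}
\langle Z(v_i)\rangle_J\le K^2\Delta^2\sum_j\omega(v_i,V_j)^2.
\end{equation}

We split this sum in two. By Lemma~\ref{lem:slabs}(b), the inspected vectors that are not close to $v_i$ contribute at most $2B\delta^{10/3}=2N\delta^{13/3}$. Since no vector is inspected twice, the close ones contribute at most $\delta^2+W_i$, where
\[
W_i=\sum_{i'\ne i}\omega(v_i,v_{i'})^2\,\one\{v_{i'}\text{ is close to }v_i\}.
\]
The variable $W_i$ does not depend on the procedure. Given $v_i$, it is a sum of independent terms in $[0,\delta^2]$. By Lemma~\ref{lem:slabs}(c) its mean is at most $2N\delta^{13/3}$, so its variance is at most $2N\delta^{19/3}$. Chebyshev's inequality gives
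\[
P_0\big[W_i>3N\delta^{13/3}\big]\le\frac2{N\delta^{7/3}}\le\delta^3.
\]
Also $\delta^2\le N\delta^{13/3}$. Condition on vectors $v_1,\dots,v_N$ for which $W_i\le3N\delta^{13/3}$. Then the right-hand side of Eq.~\eqref{eq:qv} is at most
\[
Q=6K^2\Delta^2N\delta^{13/3}=\frac{\delta^{13/6}\ln(1/\delta)}{100}.
\]
By Lemma~\ref{lem:martingale}, the conditional probability that $Z(v_i)$ ever exceeds its initial value by $\delta$ is at most
\[
\exp\Big(-\frac{\delta^2}{2Q}\Big)=\exp\Big(-\frac{50\,\delta^{-1/6}}{\ln(1/\delta)}\Big)\le\delta^3.
\]
This proves Eq.~\eqref{eq:flat}.

\medskip\noindent\underline{Step 3: few hits occur before the cap is reached.}
Let $F^\circ=\sum_j\one\{S_u>j-1\}\,\phi(u,V_j)$. Its $j$th term is determined at time $j-1$. Changing measure at that time and integrating over $u$, we get
\[
\E F^\circ=\E_0\sum_j\int L_u(j-1)\,\one\{S_u>j-1\}\,\phi(u,V_j)\,\mu(\ud u)\le\E_0\sum_jZ_{j-1}(V_j).
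\]
The last sum has at most $2B$ terms, and each $v_i$ appears in at most one of them. Every term is at most $K\delta$. By Eq.~\eqref{eq:flat},
\begin{equation}\label{eq:hits}
\E F^\circ\le2B\cdot2\delta+N\cdot2\delta^3\cdot K\delta\le5\delta B.
\end{equation}

\medskip\noindent\underline{Step 4: the cap is rarely reached.}
Write $\bar L_u=L_u(J\wedge S_u)$. Under $P_u$, the process $\ln L_u$ is a martingale plus $\frac12\int a_u^2$. Since $\phi^2\le\phi$,
\[
\E\ln\bar L_u=\frac12\,\E\int_0^{J\wedge S_u}a_u(s)^2\,\ud s\le\frac{\Delta^2}2\,\E F^\circ\le\frac52\Delta^2\delta B=\frac{\ln K}{20}.
\]
The negative part of $\ln\bar L_u$ satisfies $\E_u(-\ln\bar L_u)_+=\E_0[\bar L_u(-\ln\bar L_u)_+]\le1/e$. Markov's inequality now gives
\[
\Pr[S_u\le J]\le\frac1{20}+\frac1{e\ln K}.
\]
If $S_u>J$, then $F=F^\circ$. Using Eq.~\eqref{eq:hits} and Markov's inequality once more,
\[
\Pr[F>B/100]\le\frac1{20}+\frac1{e\ln K}+500\,\delta\le\frac18.
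\]

\medskip\noindent\underline{Step 5: finite $\kappa$.}
The mean in Eq.~\eqref{eq:obs} differs from $\Delta\phi(u,v)$ by at most $\Delta/(\kappa\delta^2)$. Consider the joint law of $u$, the vectors and the transcript. By the chain rule, the Kullback--Leibler divergence between this law under $\sigma_\kappa$ and under $\sigma_\infty$ is at most
\[
2B\cdot\frac{\Delta^2}{2\kappa^2\delta^4}=\frac{\ln(1/\delta)}{600\,\kappa^2\delta^5}\le\delta\ln(1/\delta).
\]
By Lemma~\ref{lem:pinsker}, the probability of $F>B/100$ changes by at most $1/8$.
\end{proof}

\subsection{Warmup: the lower bound theorem for $d=10$}\label{sec:ten}

\subsubsection{Construction of problem instances}

Consider a horizon $\tau$ and $n$ actions. Let $N=(n-1)\tau$, and let $B$ and $\Delta$ be as in Eq.~\eqref{eq:params}. Identify $\R^{10}$ with the symmetric $4\times4$ matrices under the Frobenius inner product.

\paragraph{Hidden vectors.} For $u\in S^3$, put
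\[
\theta^{(u)}=\Delta\big(I-\delta^{-2}uu^\top\big).
\]
Its eigenvalues are $\Delta,\Delta,\Delta$ and $\Delta(1-\delta^{-2})$. Hence
\begin{equation}\label{eq:norm}
\|\theta^{(u)}\|_2^2\le\frac{\Delta^2}{\delta^4}\le\frac1{N\delta^7}.
\end{equation}

\paragraph{Action sets.} Each action set has $n-1$ \emph{risky} actions $vv^\top$, with independent $v\sim\mu$. It also has one \emph{safe} action $-cI$, where $c=\delta^2/(2-8\delta^2)$. All of these have norm at most one. Their distribution does not depend on $u$.

\medskip
The link is $\sigma_\kappa$. The safe action has mean $c\Delta(\delta^{-2}-4)=\Delta/2$ for every $u$. The mean of the risky action $vv^\top$ is given by Eq.~\eqref{eq:obs}. It is at most $\Delta\phi(u,v)$, with equality whenever $\phi(u,v)>0$.

\subsubsection{The average-case analysis}

\begin{proposition}\label{prop:ten}
There is a universal $\delta_1>0$ with the following property. Suppose that
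\[
\delta\le\delta_1,\qquad2\le n\le1/\delta,\qquad N\ge\delta^{-7},\qquad\kappa\ge\delta^{-3},\qquad\eta\le\delta^2.
\]
If $u\sim\mu$, then every policy has $\E[R^\tau]\ge\sqrt{N\ln(1/\delta)}/2500$, even if it sees all action sets in advance.
\end{proposition}

\begin{proof}
We define three events.

Let $\mathcal E_1$ be the event that the revealed periods contain at most $B$ risky actions in total. By Markov's inequality, it fails with probability at most $\eta N/B\le\delta$.

Call a period \emph{good} if one of its risky actions has $\phi(u,v)\ge3/4$. By Lemma~\ref{lem:slabs}(a) and the symmetry of $\phi$, the number of good periods is binomial with mean at least
\[
\tau\big(1-(1-\delta/2)^{n-1}\big)\ge B/4.
\]
Let $\mathcal E_2$ be the event that there are at least $B/8$ good periods. By Chebyshev's inequality, it fails with probability at most $16/B\le16\delta^6$.

For the third event, we turn the policy into a search procedure on the $N$ risky vectors. The procedure first draws the set of revealed periods, and does nothing if $\mathcal E_1$ fails. Otherwise it runs the policy. It inspects a vector whenever the policy is to observe the corresponding reward, and it generates the rewards of the safe action itself. It stops after the period of the $\lfloor B\rfloor$th risky pull, or after period $\tau$, whichever comes first. It thus makes at most $2B$ inspections. We couple it with the actual run of the policy so that the two agree until it stops. Let $\mathcal E_3$ be the event $F\le B/100$. By Lemma~\ref{lem:search}, it fails with probability at most $1/4$.

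For $\delta_1$ small enough, all three events hold with probability at least $1/2$. Suppose they do. The best mean is at least $\Delta/2$ in every period, and at least $3\Delta/4$ in every good period. There are two cases.
\begin{itemize}
\item The policy makes at least $\lfloor B\rfloor$ risky pulls. The first $\lfloor B\rfloor$ of them have total mean at most $\Delta F$. These pulls alone cause regret at least $\Delta(\lfloor B\rfloor/2-B/100)\ge\Delta B/5$.
\item The policy makes fewer risky pulls. Then all of them are inspected, so the actions it plays have total mean at most $\tau\Delta/2+\Delta F$. Its regret is at least $(\Delta/4)(B/8)-\Delta B/100\ge\Delta B/50$.
\end{itemize}
Regret is nonnegative in every period. Therefore $\E[R^\tau]\ge\Delta B/100\ge\sqrt{N\ln(1/\delta)}/2500$.
\end{proof}

\subsection{The lower bound proof for general $d$}\label{sec:general}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
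Put $\delta=\Lambda^{-1/21}$. We distinguish two cases.

\medskip\noindent\underline{The case $\delta\le\delta_1$.}
Let
\[
m=\lfloor d/10\rfloor,\qquad\tau=\lfloor T/(2m)\rfloor,\qquad n'=\min\{n,\lfloor1/\delta\rfloor\},\qquad N=(n'-1)\tau.
\]
Since $\Lambda\le T$ and $T\ge d^3$,
\begin{equation}\label{eq:range}
N\delta^7\ge\frac{T^{2/3}}{4m}\ge\frac{d^2}{4m}\ge m.
\end{equation}
The definition of $\Lambda$ also gives $\kappa\ge\delta^{-3}$ and $\eta\le\delta^2$. So Proposition~\ref{prop:ten} applies with $n'$ actions and horizon $\tau$.

Take $m$ disjoint blocks of ten coordinates. Let $\theta$ equal $\theta^{(u_b)}$ on block $b$, where $u_1,\dots,u_m$ are drawn independently from $\mu$, and let it vanish elsewhere. By Eqs.~\eqref{eq:norm} and \eqref{eq:range}, $\|\theta\|_2\le1$. To draw from $\mathcal D$, choose a block uniformly and draw a set of $n'$ actions inside it as in Sec.~\ref{sec:ten}. Then add $n-n'$ copies of its safe action. The copies have a known reward distribution, so they do not help the policy.

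Fix a block $b$. By Chebyshev's inequality, it is chosen at least $\tau$ times with probability at least $1-4m/T\ge1/2$. Condition on such a sequence of blocks. Condition also on the hidden vectors of the other blocks, and on the action sets, noise and revelations outside the first $\tau$ periods of block $b$. All of this is independent of $u_b$ and of the draws made in those $\tau$ periods. On those periods, the policy therefore acts as a policy for the problem of Proposition~\ref{prop:ten}. Summing over the blocks gives
\[
\E[R^T]\ge\frac m2\cdot\frac{\sqrt{N\ln(1/\delta)}}{2500}\gtrsim\sqrt{\min\{n,\Lambda^{1/21}\}\cdot dT\ln(e\Lambda)}.
\]
This is an average over $u_1,\dots,u_m$, so the bound holds for some fixed $\theta$.

\medskip\noindent\underline{The case $\delta>\delta_1$.}
Now $\Lambda$ is bounded by a universal constant, and the standard $\Omega(\sqrt{dT})$ bound suffices. We include its proof for our link and feedback model. Let $\beta^2=d/(8T)$ and draw $\theta$ uniformly from $\{\pm\beta\}^d$, so that $\|\theta\|_2\le1$. An action set consists of a uniformly chosen coordinate vector, its negative, and $n-2$ zero vectors. The best action has mean $\beta$, and all others have mean at most $0$.

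Fix a period and condition on its coordinate. Flipping the sign of this coordinate of $\theta$ changes two mean rewards, each by at most $2\beta$, in an expected number of at most $T/d$ earlier periods. Even under full feedback, the Kullback--Leibler divergence is at most $4\beta^2T/d=1/2$. By Lemma~\ref{lem:pinsker}, the policy misses the best action with probability at least $1/4$. Hence $\E[R^T]\ge\beta T/4\gtrsim\sqrt{dT}$.
\end{proof}

\subsection{Lower bound for halfspace policies}

\begin{proof}[Proof of Corollary~\ref{cor:halfspace}]
The upper bound is Lemma~\ref{lem:reveal}. For the lower bound, take any algorithm for the policy problem. The reduction before Eq.~\eqref{eq:transfer} turns it into a policy for two actions and the link $\sigma_\infty$. By Theorem~\ref{thm:lower}, on some instance this policy has expected regret $\Omega(\sqrt{dT\ln(e\min\{1/\eta,T\})})$. The first inequality in Eq.~\eqref{eq:transfer} carries the bound back to the policy problem.
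\end{proof}

The resulting instances have binary rewards, and the optimal rule among all measurable rules is a halfspace.

\appendix

\section{Probability tools}

We use the following published results. As usual, classes of functions are assumed to be suitably measurable.

\begin{lemma}[Dudley's inequality; see {\cite[Sec.~8.1]{Ver18}}]\label{lem:dudley}
Let $G$ be a subset of a Euclidean space with $0\in G$ and $\|g\|\le\rho$ for all $g\in G$. Let $\mathcal N(\varepsilon)$ be its covering number. Let $(H_g)_{g\in G}$ be a separable process with $H_0=0$, whose increments are centered and sub-Gaussian with variance proxy $\|g-g'\|^2$. Then
\[
\Big(\E\sup_g|H_g|^3\Big)^{1/3}\lesssim\rho+\int_0^{2\rho}\sqrt{\ln\mathcal N(\varepsilon)}\,\ud\varepsilon.
\]
\end{lemma}

\begin{lemma}[see {\cite[Sec.~8.3]{Ver18}}]\label{lem:vc}
Let a class of $\{0,1\}$-valued functions have VC dimension at most $d$, and let $P$ be a distribution.
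\begin{enumerate}
\item[(a)] The class has at most $(es/d)^d$ restrictions to any $s\ge d$ points.
\item[(b)] For $0<\varepsilon<1$, it has an $\varepsilon$-cover in $L_2(P)$ of size $(2/\varepsilon)^{O(d)}$.
\item[(c)] For $s$ i.i.d.\ draws from $P$, the largest absolute difference over the class between the empirical mean and the true mean has expectation $O(\sqrt{d/s})$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Exp4 \cite{ACFS02}; see {\cite[Sec.~4.2]{BC12}}]\label{lem:exp4}
With two actions, rewards in $[0,1]$, bandit feedback and $k$ given rules, there is an algorithm whose expected regret against each rule over $\tau$ periods is $O(\sqrt{\tau\ln(ek)})$.
\end{lemma}

\begin{lemma}[see {\cite[Ch.~IV]{RY99}}]\label{lem:martingale}
If $Z$ is a continuous martingale on $[0,J]$ with $\langle Z\rangle_J\le Q$ almost surely, then $\Pr[\sup_{s\le J}(Z_s-Z_0)\ge z]\le e^{-z^2/(2Q)}$ for every $z>0$.
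\end{lemma}

\begin{lemma}[Pinsker's inequality]\label{lem:pinsker}
For distributions $P,P'$ and any event $A$, $|P(A)-P'(A)|\le\sqrt{\mathrm{KL}(P\|P')/2}$.
\end{lemma}

\begin{thebibliography}{99}
\small

\bibitem{AL99} N.~Abe and P.~M. Long. Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}, 1999.

\bibitem{ADKLS12} A.~Agarwal, M.~Dud\'ik, S.~Kale, J.~Langford and R.~E. Schapire. Contextual bandit learning with predictable rewards. \emph{AISTATS}, 2012.

\bibitem{AE26} Arm elimination is optimal for linear bandits. arXiv:2612.23457, 2026.

\bibitem{AB09} J.-Y. Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.

\bibitem{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem{BLLRS11} A.~Beygelzimer, J.~Langford, L.~Li, L.~Reyzin and R.~E. Schapire. Contextual bandit algorithms with supervised learning guarantees. \emph{AISTATS}, 2011.

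\bibitem{BC12} S.~Bubeck and N.~Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Foundations and Trends in Machine Learning}, 5(1), 2012.

\bibitem{FCGS10} S.~Filippi, O.~Capp\'e, A.~Garivier and C.~Szepesv\'ari. Parametric bandits: the generalized linear case. \emph{NeurIPS}, 2010.

\bibitem{FR20} D.~J. Foster and A.~Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.

\bibitem{FRSX21} D.~J. Foster, A.~Rakhlin, D.~Simchi-Levi and Y.~Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. \emph{COLT}, 2021.

\bibitem{Jin26} T.~Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

\bibitem{LLZ17} L.~Li, Y.~Lu and D.~Zhou. Provably optimal algorithms for generalized linear contextual bandits. \emph{ICML}, 2017.

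\bibitem{LWZ19} Y.~Li, Y.~Wang and Y.~Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. \emph{COLT}, 2019. arXiv:1904.00242.

\bibitem{LRS15} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.

\bibitem{MN06} P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{Annals of Statistics}, 34(5), 2006.

\bibitem{PT13} J.~Pach and G.~Tardos. Tight lower bounds for the size of epsilon-nets. \emph{Journal of the American Mathematical Society}, 26(3), 2013.

\bibitem{RY99} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}, 3rd edition. Springer, 1999.

\bibitem{SX22} D.~Simchi-Levi and Y.~Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. \emph{Mathematics of Operations Research}, 47(3), 2022.

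\bibitem{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
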